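\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\R{{\mathbb R}}
\newcommand\F{{\mathbb F}}
\newcommand\cC{{\mathcal C}}
\newcommand\one{{\mathbf 1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SDP}{SDP}
\renewcommand\epsilon{\varepsilon}

\begin{document}
\title[Large spherical two-distance sets]
{Large spherical two-distance sets with a negative sum of inner products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barg and Yu used semidefinite programming to bound spherical two-distance sets
whose inner products $a>b$ satisfy $a+b<0$. We construct sets that limit how far
such bounds can be improved. For every prime power $s$ we find $s^7$ points in
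dimension less than $2s^5$. At their parameters the semidefinite bound of degree
at least three is sharp within a factor $2+o(1)$. As a consequence, the largest
spherical two-distance set in $\R^n$ with $a+b\le -n^{-2/5}$ has
$\Theta(n^{7/5})$ points. We also show that if the integer $k=(1-b)/(a-b)$ tends
to infinity and $2k^{3.525}\le n=o(k^4)$, then the maximum size is
$(1+o(1))k^4$, provided that $-k^2(a+b)\to\infty$ and $a\ge(1+\epsilon)/k^2$ for
a fixed $\epsilon>0$. For $0\le a\le(1-\epsilon)/k^2$ the maximum is only
$O(n/\epsilon)$.
\end{abstract}
\maketitle

\section{Introduction}
This paper concerns lower bounds on the size of spherical two-distance sets with
prescribed inner products. Throughout, $\cC$ is a set of unit vectors in $\R^n$
in which any two distinct vectors have inner product $a$ or $b$, where $b<a<1$.

We first recall what is known. Let $g(n)$ be the largest size of $\cC$ over all
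$a$ and $b$. The edge midpoints of a regular simplex and the bound of Delsarte,
Goethals, and Seidel \cite{DGS} give $n(n+1)/2\le g(n)\le n(n+3)/2$. Musin
\cite{Mus} showed that a set with more than $n(n+1)/2$ points must have $a+b<0$.
By the theorem of Larman, Rogers, and Seidel \cite{LRS}, if $|\cC|>2n+3$, then
\begin{equation}\label{eq:lrs}
 k=\frac{1-b}{a-b}\ \text{ is an integer},\qquad 2\le k\le\frac{1+\sqrt{2n}}2 .
\end{equation}
Sets with $a<0$ have at most $n+1$ points, so the case that matters is
$$
 b=\frac{ka-1}{k-1},\qquad a\in I_k=\Big[0,\frac1{2k-1}\Big).
$$
Write $g_k(n,a)$ for the largest size of $\cC$ in this case. Barg and Yu
\cite{BY} bounded $g_k(n,a)$ by the value $\SDP(a)$ of a semidefinite program,
which also depends on a degree parameter $p$. Maximizing over $k$ and $a\in I_k$,
they extended the equality $g(n)=n(n+1)/2$ to all $7\le n\le 93$ other than
$22,46,78$. Glazyrin and Yu \cite{GY} then proved it for all $n\ge7$ such that
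$n+3$ is not an odd square.

Much less is known about the function $g_k(n,a)$ itself. For fixed $k$ and $a$ it
grows linearly in $n$, and the slope is studied in \cite{JTYZZ}. Here we let $k$
grow with $n$. In this regime there are two general upper bounds. The first is due
to Glazyrin and Yu \cite[Corollary 4]{GY}. We use the variant
\begin{equation}\label{eq:gy}
 |\cC|\le 1+\frac{(1-b)\,n}{|a+b|}\qquad\text{if } a+b<0,
\end{equation}
which is proved in Section~\ref{sec:psd}. The second comes from lifting $\cC$ to
equiangular lines in $\R^{n+1}$. Balla's bound on such lines \cite{Bal} gives
\begin{equation}\label{eq:balla}
 g_k(n,a)\le(8+o(1))k^4\qquad\text{if } k\to\infty,\ n=o(k^4).
\end{equation}

As for constructions, de Caen's equiangular lines \cite{dC} give sets of quadratic
size near the right end of $I_k$, where $|a+b|$ has order $1/n$. Further inside
$I_k$, strongly regular graphs attain the order of magnitude of \eqref{eq:gy} at
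two scales. Graphs with Denniston parameters give $n^{3/2}$ points with
$|a+b|\asymp n^{-1/2}$, and elliptic quadrics give $n^{4/3}$ points with
$|a+b|\asymp n^{-1/3}$; see \cite{CK} for both families. Our first result is a
family at an intermediate scale.

\begin{theorem}\label{thm:family}
For every prime power $s$ there is a spherical two-distance set of $s^7$ points in
dimension $n=2s^5-2s^4+s^3-1$ with $k=s^2$ and
$$
 a=\frac{s^3-1}{s^6-s^4+s^3-1},\qquad b=-\frac{s^4-s^3+1}{s^6-s^4+s^3-1}.
$$
For these parameters and every degree $p\ge3$,
$$
 s^7\le g_k(n,a)\le\SDP(a)\le(2+o(1))s^7\qquad(s\to\infty).
$$
\end{theorem}

Our second result applies in higher dimensions, where it describes $g_k(n,a)$ on
all but a vanishing fraction of $I_k$.

\begin{theorem}\label{thm:plateau}
Fix $\epsilon\in(0,1)$. Let $k\ge2$ be an integer and let $a\in I_k$.
\begin{enumerate}
\item[(i)] If $a\le(1-\epsilon)/k^2$, then $g_k(n,a)\le(1+4/\epsilon)(n+1)$ for all $n$.
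\item[(ii)] Suppose that $k\to\infty$, $n=o(k^4)$, and $k^2|a+b|\to\infty$. If
$a\ge(1+\epsilon)/k^2$ and $n\ge2k^{3.525}$, then
$$
 g_k(n,a)=(1+o(1))k^4.
$$
If $k$ runs through prime powers, the last two hypotheses can be weakened to
$a\ge1/k^2$ and $n\ge k^3$.
\end{enumerate}
\end{theorem}

Under the hypotheses of (ii), the constant $8$ in \eqref{eq:balla} can therefore be
lowered to $1$ and no further. The condition on $a+b$ cannot be dropped. If $k-1$
is a power of $2$, then the set derived from de Caen's lines has $8(k-1)^4-1$
points in dimension $6(k-1)^2-2$, with $a=1/(2k)$ and $k^2|a+b|\to1/2$.

When $k$ is not prescribed, the constructions give the following.

\begin{corollary}\label{cor:orders}
{\rm(i)} For $\gamma\in\{1/3,\,2/5,\,1/2\}$, the largest spherical two-distance set
in $\R^n$ with $a+b\le-n^{-\gamma}$ has $\Theta(n^{1+\gamma})$ points.

{\rm(ii)} For each fixed $\rho>1$, the largest spherical two-distance set in $\R^n$
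with $b=-\rho a<0$ has $\Theta_\rho(n^{3/2})$ points.
\end{corollary}

The new part of this corollary is the case $\gamma=2/5$, where the largest earlier
sets known to us have order $n^{4/3}$. The other cases come from the two known
families of strongly regular graphs, which we recover in the course of the
construction. We do not know whether (i) holds for every $\gamma\in[1/3,1]$. Our
results do not change the known bounds on $g(n)$.

\section{Positive semidefinite matrices and graphs}\label{sec:psd}
Let $N=|\cC|$. Join two points of $\cC$ if their inner product is $b$. Let $A$ be
the adjacency matrix of this graph and $d$ its average degree. Put
$k=(1-b)/(a-b)>1$ and $\theta=a/(a-b)$, so that
\begin{equation}\label{eq:ab}
 a=\frac{\theta}{k-1+\theta},\qquad b=\frac{\theta-1}{k-1+\theta},\qquad
 \theta=\frac{(k-1)a}{1-a}.
\end{equation}
The condition $a+b<0$ becomes $\theta<1/2$, and $I_k$ corresponds to
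$0\le\theta<1/2$. Dividing the Gram matrix of $\cC$ by $a-b$, we get
\begin{equation}\label{eq:M}
 M=(k-1)I-A+\theta J\succeq0,\qquad \operatorname{rank}M\le n,
\end{equation}
where $J$ is the all-ones matrix. Conversely, a graph that satisfies \eqref{eq:M}
gives $N$ unit vectors in $\R^n$ with the inner products \eqref{eq:ab}.

We write $\|\cdot\|$ for the Frobenius norm and $\circ$ for the entrywise product.
Suppose that $U\subset\cC$ induces a subgraph of average degree $d_U$. The
corresponding submatrix of $(k-1)I-A$ has rank at most $n+1$, trace $(k-1)|U|$, and
squared norm $((k-1)^2+d_U)|U|$. The Cauchy--Schwarz inequality for its eigenvalues
gives
\begin{equation}\label{eq:rank}
 |U|\le(n+1)\Big(1+\frac{d_U}{(k-1)^2}\Big).
\end{equation}

The next lemma is the familiar argument behind the Krein conditions. Versions of
it appear in \cite{GY,Ihr,BRST}. Let $P=I-J/N$ and $H=PMP$.

\begin{lemma}\label{lem:krein}
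If $a+b<0$, then the eigenvalues of $H$ lie in $[0,\Lambda]$, where
$\Lambda=k(k-1)/(1-2\theta)$. Moreover, $\tr H=(k-1)(N-1)+d$, and \eqref{eq:gy}
holds.
\end{lemma}
\begin{proof}
The polynomial $(x-\theta)(x-\theta+1)$ vanishes at the off-diagonal entries of $M$
and equals $k(k-1)$ at the diagonal ones. Hence
$$
 M\circ M=k(k-1)I-(1-2\theta)M+\theta(1-\theta)J.
$$
This matrix is positive semidefinite by Schur's product theorem. Multiplying by $P$
on both sides gives $(1-2\theta)H\preceq k(k-1)P$. The formula for the trace follows
from $H=(k-1)P-PAP$ and $\tr(PAP)=-d$. Since $H$ has rank at most $n$, we get
$(k-1)(N-1)\le n\Lambda$. This is \eqref{eq:gy}, because
$k/(1-2\theta)=(1-b)/|a+b|$.
\end{proof}

We need only the linear part of the program in \cite[Theorem 3.1]{BY}. That program
maximizes $1+\alpha_1+\alpha_2$, and its constraints include
\begin{equation}\label{eq:lp}
 1+\alpha_1G_i(a)+\alpha_2G_i(b)\ge0,\qquad i=1,\dots,p.
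\end{equation}
Here $G_i$ are the Gegenbauer polynomials of $S^{n-1}$, the first three being
$$
 G_1(x)=x,\qquad G_2(x)=\frac{nx^2-1}{n-1},\qquad G_3(x)=\frac{(n+2)x^3-3x}{n-1}.
$$
As in \cite{Mus}, we use a cubic polynomial that vanishes at $a$ and $b$.

\begin{lemma}\label{lem:lp}
If $a\in I_k$, $p\ge3$, and $(n+2)|ab|\le3$, then
\begin{equation}\label{eq:cubic}
 \SDP(a)\le\frac{n(1-a)(1-b)}{|a+b|}.
\end{equation}
\end{lemma}
\begin{proof}
We have $f(x):=x(x-a)(x-b)=f_0+f_1G_1+f_2G_2+f_3G_3$, where
$$
 f_0=\frac{|a+b|}n,\quad f_1=\frac3{n+2}-|ab|,\quad f_2=\frac{(n-1)|a+b|}n,\quad
 f_3=\frac{n-1}{n+2}.
$$
These numbers are nonnegative, so \eqref{eq:lp} gives
$f(1)=f(1)+\alpha_1f(a)+\alpha_2f(b)\ge f_0(1+\alpha_1+\alpha_2)$.
\end{proof}

All our examples are Cayley graphs. For a subset $D$ of a finite abelian group and a
character $\phi$, put $\widehat D(\phi)=\sum_{x\in D}\phi(x)$.

\begin{lemma}\label{lem:cayley}
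Let $X$ be a finite abelian group, let $0\in D=-D\subset X$, and let $k\ge2$ be an
integer. Suppose that $\widehat D(\phi)\le k$ for all nontrivial characters $\phi$,
with strict inequality for exactly $n_0$ of them. Put $\theta_0=(|D|-k)/|X|$. Then
for every $\theta\in[0,1/2)$ with $\theta\ge\theta_0$ there are $|X|$ unit vectors in
$\R^{n_0+1}$ with the inner products \eqref{eq:ab}. If $\theta=\theta_0$, they can be
taken in $\R^{n_0}$.
\end{lemma}
\begin{proof}
Join distinct $x,y\in X$ if $x-y\in D$. The characters form an eigenbasis of
$M=kI-(A+I)+\theta J$. The eigenvalue is $k-\widehat D(\phi)$ for a nontrivial
character and $(\theta-\theta_0)|X|$ for the trivial one. Now apply \eqref{eq:M}.
\end{proof}

\section{The bounds}
\subsection{The construction}
Let $s$ be a prime power and let $q=s^m$, $m\ge1$. Denote by $\Tr$ the trace from
$\F_q$ to $\F_s$, and by $\nu(z)=z^{q+1}$ the norm from $\F_{q^2}$ to $\F_q$. In the
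additive group $X=\F_q\times\F_{q^2}\times\F_s$ define
\begin{align*}
 D_1&=\{(x,z,t):\ x\ne0,\ t=\Tr(\nu(z)/x)\},\\
 D_2&=\{(0,z,t):\ \Tr\nu(z)=0\},
\end{align*}
and let $D=D_1\cup D_2$. Then $0\in D=-D$.

The set $D_1$ is the image of the part $x\ne0$ of the elliptic cone $xy=\nu(z)$ under
the map $y\mapsto\Tr y$. Quotients of this kind are standard for covers of complete
graphs \cite{GH}. For $m\ge2$ the set $D_1$ alone would give too large a dimension:
its character sums usually equal $q$, but they vanish at about $q^3$ characters. The
second cone $D_2$ corrects most of these sums and leaves the others unchanged.

\begin{proposition}\label{prop:main}
The set $D$ satisfies the hypotheses of Lemma~\ref{lem:cayley} with
$$
 |X|=sq^3,\qquad k=q,\qquad \theta_0=\frac1s-\frac1{q^2},\qquad
 n_0=(s-2)q^2+\frac{q^3+q^2}s-1 .
$$
\end{proposition}
\begin{proof}
Fix a nontrivial additive character $\psi$ of $\F_s$, and put $\chi=\psi\circ\Tr$ and
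$\langle w,z\rangle=w^qz+wz^q\in\F_q$. The characters of $X$ are
$$
 (x,z,t)\mapsto\chi(\xi x+\langle w,z\rangle)\,\psi(\tau t),\qquad(\xi,w,\tau)\in X.
$$
Below, $[E]$ equals $1$ if the statement $E$ holds and $0$ otherwise.

Let $c\in\F_q^*$. The norm takes every nonzero value $q+1$ times, so
$\sum_z\chi(c\nu(z))=1-(q+1)=-q$. Since
$c\nu(z)+\langle w,z\rangle=c\nu(z+w/c)-\nu(w)/c$, it follows that
\begin{equation}\label{eq:gauss}
 \sum_{z\in\F_{q^2}}\chi(c\nu(z)+\langle w,z\rangle)=-q\,\chi(-\nu(w)/c).
\end{equation}

On $D_1$ we have $\psi(\tau t)=\chi(\tau\nu(z)/x)$. For $\tau\ne0$, apply
\eqref{eq:gauss} with $c=\tau/x$ to get
\begin{equation}\label{eq:D1}
 \widehat D_1(\xi,w,\tau)=-q\sum_{x\ne0}\chi\big(x(\xi-\nu(w)/\tau)\big)
 =q-q^2[\tau\xi=\nu(w)].
\end{equation}
For $\tau=0$ the sums over $x$ and $z$ separate, and
\begin{equation}\label{eq:D10}
 \widehat D_1(\xi,w,0)=q^3[\xi=0,w=0]-q^2[w=0].
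\end{equation}

The coordinate $t$ is free on $D_2$, so $\widehat D_2(\xi,w,\tau)=0$ for $\tau\ne0$.
For $\tau=0$ we use the identity $s[\Tr\nu(z)=0]=\sum_{c\in\F_s}\chi(c\nu(z))$ and
\eqref{eq:gauss}:
\begin{align*}
 \widehat D_2(\xi,w,0)&=q^2[w=0]-q\sum_{c\in\F_s^*}\psi\big(-c^{-1}\Tr\nu(w)\big)\\
 &=q^2[w=0]+q-qs[\Tr\nu(w)=0].
\end{align*}
Adding the two contributions, we obtain
$$
 q-\widehat D(\xi,w,\tau)=
 \begin{cases}
  q^2[\tau\xi=\nu(w)],&\tau\ne0,\\
  qs[\Tr\nu(w)=0]-q^3[\xi=0,w=0],&\tau=0.
 \end{cases}
$$
This is nonnegative at every nontrivial character. At the trivial character it gives
$|D|-q=q^3-qs$, which yields $\theta_0$.

It remains to count the positive values. There are $(s-1)q^2$ of them with
$\tau\ne0$, since $\tau$ and $w$ determine $\xi$. The equation $\Tr\nu(w)=0$ has
$1+(q+1)(q/s-1)=(q^2+q)/s-q$ solutions, so there are $(q^3+q^2)/s-q^2-1$ positive
values with $\tau=0$. The total is $n_0$.
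\end{proof}

For $m=1$ the set $D$ is the cone $xt=\nu(z)$, and the graph is the classical affine
polar graph $VO_4^-(q)$. The case $m=2$ gives Theorem~\ref{thm:family}. Its graph has
four distinct eigenvalues, so it is not strongly regular. For $m\ge3$ and large $s$
the characters with $\tau=0$ dominate $n_0$, and the sets fall short of the order of
\eqref{eq:gy}.

\subsection{Two variants}
To reach values of $k$ that are not prime powers, we delete lines from the cone.
This is modeled on the deletion of a spread from a generalized quadrangle
\cite{Bro}.

\begin{proposition}\label{prop:allk}
Let $q$ be a prime power and let $k=q+h$, where $h$ is an integer with
$0\le h\le q^2$. If $a\in I_k$ satisfies $\theta\ge1/q-1/q^2$, and $n\ge(h+1)q^3$,
then $g_k(n,a)\ge q^4$.
\end{proposition}
\begin{proof}
Take $m=1$ in Proposition~\ref{prop:main}. Then $n_0=q^3-q^2+q-1$, and $D$ is a union
of $q^2+1$ one-dimensional subspaces of $X\cong\F_q^4$. Choose $h$ of these subspaces
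and delete their nonzero vectors, obtaining a set $D'$. If a character $\phi$ is
trivial on exactly $r$ of the chosen subspaces, then
$\widehat{D'}(\phi)=\widehat D(\phi)+h-qr$. For nontrivial $\phi$ this is at most
$k$. The inequality is strict for at most $n_0+h(q^3-1)\le(h+1)q^3-1$ nontrivial
characters. Finally, $(|D'|-k)/q^4\le(|D|-q)/q^4=1/q-1/q^2$, so
Lemma~\ref{lem:cayley} applies.
\end{proof}

The section $t=0$ of $D_1$ defines a strongly regular graph with Denniston
parameters. Such graphs are classical in characteristic two \cite{CK}, and they were
constructed for odd primes in \cite{DHJP}. We include the short calculation.

\begin{proposition}\label{prop:denn}
Let $q=s^m$, $k=q-q/s+1$, and $1/s\le\theta<1/2$. Then there are $q^3$ unit vectors in
dimension at most $sq^2$ with the inner products \eqref{eq:ab}.
\end{proposition}
\begin{proof}
Let $D_0=\{0\}\cup\{(x,z):(x,z,0)\in D_1\}\subset\F_q\times\F_{q^2}$. Then
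$\widehat D_0(\xi,w)=1+s^{-1}\sum_\tau\widehat D_1(\xi,w,\tau)$. By \eqref{eq:D1} and
\eqref{eq:D10},
$$
 \widehat D_0(\xi,w)=k-\frac{q^2}s\,[\xi\ne0,\ \nu(w)\in\xi\F_s]\qquad
 \text{for }(\xi,w)\ne(0,0),
$$
and $|D_0|=k+q^3/s-q^2$. Apply Lemma~\ref{lem:cayley} with $\theta_0=1/s-1/q$ and
$n_0=(s-1)(q^2-1)+q-1<sq^2$.
\end{proof}

\subsection{A matching upper bound}
We now show that Proposition~\ref{prop:allk} gives the right constant.

\begin{theorem}\label{thm:upper}
Let $0<\eta<1/115$. For every integer $k\ge2$, every $a\in I_k$, and every $n$,
$$
 g_k(n,a)\le\max\Big\{\frac{(k+1)^4}{1-115\eta},\ \frac{4(n+1)}{\eta^2},\
 \frac{k^2}{\eta\,|a+b|}\Big\}.
$$
\end{theorem}

Let $\mu=d/N$ be the density of the graph of $\cC$. We prove that $\mu$ is at least
about $1/k$ and that $d$ is at most about $k^3$. For regular graphs these estimates
correspond to known lower bounds on the second eigenvalue, of order $N/d$ and
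$d^{1/3}$; see \cite{BRST}, and also \cite{Bal,Ihr}. Our graphs need not be regular,
and the two lemmas below deal with this without a loss in the leading constant. In
both, $k$, $a$, and $\eta$ are as in Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:density}
If $N\ge4(n+1)/\eta^2$, then $\mu\ge(1-\eta)^3/(k+1)$.
\end{lemma}
\begin{proof}
For a probability vector $u$ on $\cC$ put $F(u)=u^TAu-(k-1)|u|^2$. By \eqref{eq:M} we
have $F(u)=\theta-u^TMu$, so $F$ is concave. Call $u$ \emph{good} if
$F(u)\ge(1-\eta)/(k+1)$. A convex combination of good vectors is good.

We claim that every set $U\subset\cC$ with $|U|>\eta N$ supports a good vector. We
have $|U|>(n+1)(1+3/\eta)$, so by \eqref{eq:rank} some $v\in U$ has
$\ell>3(k-1)^2/\eta$ neighbors in $U$. Give $v$ the weight $1/(k+1)$ and divide the
remaining weight equally among these neighbors. Since $k+1\le3(k-1)$, the resulting
vector $u$ satisfies
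$$
 F(u)\ge\frac{2k}{(k+1)^2}-(k-1)\Big(\frac1{(k+1)^2}+\frac1\ell\Big)
 =\frac1{k+1}-\frac{k-1}\ell\ge\frac{1-\eta}{k+1}.
$$

Start with $y=0\in\R^{\cC}$. While the set $U=\{v:y_v<1\}$ has more than $\eta N$
elements, choose a good vector supported on $U$, and add to $y$ the largest multiple
of it that keeps all coordinates at most $1$. Each step makes $U$ smaller, so the
process stops. At the end $0\le y_v\le1$ for all $v$, the sum $Y$ of the coordinates
is at least $(1-\eta)N$, and $y/Y$ is good. Therefore
$$
 \mu N^2=\one^TA\one\ge y^TAy\ge Y^2F(y/Y)\ge\frac{(1-\eta)^3N^2}{k+1}.
$$
\end{proof}

\begin{lemma}\label{lem:degree}
If $N\ge k^2/(\eta|a+b|)$ and $\mu\ge1/(2k)$, then $(1-112\eta)\mu N\le(k+1)^3$.
\end{lemma}
\begin{proof}
By \eqref{eq:ab} we have $1-2\theta\ge(k-1)|a+b|$. Thus $\Lambda\le k/|a+b|$, and so
$k\Lambda\le\eta N$. In particular $k-1\le\eta N$. From
$0\le\one^TM\one=(k-1)N+(\theta-\mu)N^2$ we now get
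$$
 \mu\le\theta+\eta\le2/3,\qquad \one^TM\one\le N^2.
$$
Let $\mu_iN$ be the degree of vertex $i$, and let
$\sigma^2=N^{-1}\sum_i(\mu_i-\mu)^2$.

We first bound $\sigma$. The vector $e=PA\one=-PM\one$ satisfies $Pe=e$ and
$|e|^2=N^3\sigma^2$. By the Cauchy--Schwarz inequality for $M$ and
Lemma~\ref{lem:krein},
$$
 |e|^4=(e^TM\one)^2\le(e^THe)(\one^TM\one)\le\Lambda|e|^2N^2.
$$
Hence $\sigma^2\le\Lambda/N\le\eta/k$.

Next we bound $\mu$. Since $H=(k-1)P-PAP$ and $\tr(PAP)\le0$,
$$
 N^2(\mu-\mu^2-2\sigma^2)=\|PAP\|^2\le\|H\|^2\le\Lambda\tr H\le\Lambda kN\le\eta N^2.
$$
So $\mu(1-\mu)\le\eta+2\eta/k\le2\eta$, which gives $\mu\le6\eta$. Also
$\sigma^2\le\eta/k\le2\eta\mu$. Therefore
\begin{equation}\label{eq:second}
 \frac1N\sum_i\mu_i^2=\mu^2+\sigma^2\le8\eta\mu.
\end{equation}

Finally, $H\circ H\circ H\succeq0$, so $\sum_{i,j}H_{ij}^3\ge0$. Put
$r_{ij}=\mu_i+\mu_j$. Then
$$
 H_{ij}=(k-1)(\delta_{ij}-1/N)-A_{ij}+r_{ij}-\mu\le(k-1)\delta_{ij}-A_{ij}+r_{ij}.
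$$
Thus $H_{ii}\le k+1$. For $i\ne j$, using $A_{ij}\in\{0,1\}$ and $0\le\mu_i\le1$, we
get
$$
 H_{ij}^3\le(r_{ij}-A_{ij})^3=r_{ij}^3-A_{ij}(1-3r_{ij}+3r_{ij}^2)
 \le4(\mu_i^2+\mu_j^2)-A_{ij}+3A_{ij}r_{ij}.
$$
Note that $\sum_{i,j}A_{ij}r_{ij}=2N\sum_i\mu_i^2$. Summing over $i,j$ and applying
\eqref{eq:second}, we obtain
$$
 0\le N(k+1)^3-\mu N^2+14N\sum_i\mu_i^2\le N(k+1)^3-(1-112\eta)\mu N^2.
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $N$ exceeds the second and third terms of the maximum.
Lemma~\ref{lem:density} gives $\mu\ge(1-\eta)^3/(k+1)\ge1/(2k)$. By
Lemma~\ref{lem:degree},
$$
 N\le\frac{(k+1)^4}{(1-\eta)^3(1-112\eta)}\le\frac{(k+1)^4}{1-115\eta}.
$$
\end{proof}

\subsection{Results}
We can now deduce the statements of the Introduction.

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Take $m=2$ in Proposition~\ref{prop:main}. Then $|X|=s^7$, $k=s^2$,
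$n_0=2s^5-2s^4+s^3-1$, and $\theta_0=(s^3-1)/s^4\in(0,1/2)$. Lemma~\ref{lem:cayley}
with $\theta=\theta_0$ gives the set, and \eqref{eq:ab} gives $a$ and $b$. Further,
$$
 (n+2)|ab|\le\frac{(n+2)\theta_0}{(k-1)^2}\le\frac{2s^5-2s^4+s^3+1}{s(s^2-1)^2}\le3,
$$
where the last inequality is equivalent to $s^3(s^2+2s-7)+3s-1\ge0$. So
Lemma~\ref{lem:lp} applies. As $s\to\infty$ we have $a,b\to0$, $n\sim2s^5$, and
$|a+b|\sim s^{-2}$. Hence the right-hand side of \eqref{eq:cubic} is $(2+o(1))s^7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
(i) Here $|b|=(1-ka)/(k-1)\ge1/k$, so $b^2-a\ge\epsilon/k^2$. Suppose that a point
$x\in\cC$ has $\ell$ neighbors, and let $y$ be their sum. Then
$\ell^2b^2=(x\cdot y)^2\le|y|^2\le\ell+\ell^2a$. It follows that
$\ell\le k^2/\epsilon\le4(k-1)^2/\epsilon$. Now apply \eqref{eq:rank} with $U=\cC$.

(ii) For each fixed $\eta$, the last two terms in Theorem~\ref{thm:upper} are
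$o(k^4)$. This proves the upper bound.

If $k$ is a prime power and $a\ge1/k^2$, then $\theta\ge1/(k+1)\ge1/k-1/k^2$ by
\eqref{eq:ab}. Proposition~\ref{prop:allk} with $h=0$ gives $g_k(n,a)\ge k^4$ for
$n\ge k^3$.

For general $k$ we use the theorem of Baker, Harman, and Pintz \cite{BHP}: for all
large $k$ the interval $[k-k^{0.525},k]$ contains a prime $q$. Then
$(k-q+1)q^3\le2k^{3.525}\le n$. For large $k$ we also have
$\theta\ge(1+\epsilon)(k-1)/k^2\ge1/q$. Proposition~\ref{prop:allk} gives
$g_k(n,a)\ge q^4=(1-o(1))k^4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orders}]
(i) By \eqref{eq:gy} the size is at most $1+2n^{1+\gamma}$. For the lower bounds let
$n$ be large.

If $\gamma=2/5$, use Theorem~\ref{thm:family} with the largest prime
$s\le(n/2)^{1/5}$. The set lies in $\R^n$, has $(1-o(1))(n/2)^{7/5}$ points, and has
$|a+b|\sim2^{2/5}n^{-2/5}$.

If $\gamma=1/3$, use Proposition~\ref{prop:main} with $m=1$, $\theta=\theta_0$, and the
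largest prime $q\le n^{1/3}/2$. This gives $q^4$ points in $\R^n$ with
$|a+b|\sim2n^{-1/3}$.

If $\gamma=1/2$, use Proposition~\ref{prop:denn} with $s=3$, $\theta=1/3$, and the
largest power $q$ of $3$ such that $9q^2\le n$. This gives $q^3>(n/81)^{3/2}$ points
with $|a+b|=1/(2q+1)\ge n^{-1/2}$.

(ii) Here $\theta=1/(\rho+1)$. By \eqref{eq:gy} we have
$|\cC|\le1+kn(\rho+1)/(\rho-1)$, and by \eqref{eq:lrs} either $|\cC|\le2n+3$ or
$k=O(\sqrt n)$. This gives the upper bound. For the lower bound, fix a prime
$s\ge\rho+1$ and use Proposition~\ref{prop:denn} with the largest power $q$ of $s$
such that $sq^2\le n$.
\end{proof}

The smallest set in Theorem~\ref{thm:family} has $128$ points in $\R^{39}$, with inner
products $7/55$ and $-9/55$. The table lists the next three. In each row both
$g_k(n,a)$ and $\SDP(a)$, for $p\ge3$, are at least the size of the set and less than
the number in the last column, which is the bound \eqref{eq:cubic} rounded up.

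\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$s$&$k$&$n$&$a$&$b$&size&bound\\
\hline
3&9&350&$26/674$&$-55/674$&2187&8459\\
4&16&1599&$63/3903$&$-193/3903$&16384&49568\\
5&25&5124&$124/15124$&$-501/15124$&78125&210627\\
\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}
\bibitem{BHP} R.~C. Baker, G. Harman, and J. Pintz, \emph{The difference between
consecutive primes, II}, Proc. London Math. Soc. \textbf{83} (2001), 532--562.
\bibitem{Bal} I. Balla, \emph{Equiangular lines via matrix projection},
arXiv:2110.15842.
\bibitem{BRST} I. Balla, E. R\"aty, B. Sudakov, and I. Tomon, \emph{Note on the second
eigenvalue of regular graphs}, arXiv:2311.07629.
\bibitem{BY} A. Barg and W.-H. Yu, \emph{New bounds for spherical two-distance sets},
Exp. Math. \textbf{22} (2013), 187--194; arXiv:1204.5268.
\bibitem{Bro} A.~E. Brouwer, \emph{Distance regular graphs of diameter 3 and strongly
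regular graphs}, Discrete Math. \textbf{49} (1984), 101--103.
\bibitem{dC} D. de Caen, \emph{Large equiangular sets of lines in Euclidean space},
Electron. J. Combin. \textbf{7} (2000), R55.
\bibitem{CK} R. Calderbank and W.~M. Kantor, \emph{The geometry of two-weight codes},
Bull. London Math. Soc. \textbf{18} (1986), 97--122.
\bibitem{DHJP} J.~A. Davis, S. Huczynska, L. Johnson, and J. Polhill, \emph{Denniston
partial difference sets exist in the odd prime case}, Finite Fields Appl. (2024).
\bibitem{DGS} P. Delsarte, J.~M. Goethals, and J.~J. Seidel, \emph{Spherical codes and
designs}, Geom. Dedicata \textbf{6} (1977), 363--388.
\bibitem{GY} A. Glazyrin and W.-H. Yu, \emph{Upper bounds for $s$-distance sets and
equiangular lines}, Adv. Math. \textbf{330} (2018), 810--833; arXiv:1611.09479.
\bibitem{GH} C.~D. Godsil and A.~D. Hensel, \emph{Distance regular covers of the
complete graph}, J. Combin. Theory Ser. B \textbf{56} (1992), 205--238.
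\bibitem{Ihr} F. Ihringer, \emph{Approximately strongly regular graphs}, Discrete Math.
\textbf{346} (2023), 113299.
\bibitem{JTYZZ} Z. Jiang, J. Tidor, Y. Yao, S. Zhang, and Y. Zhao, \emph{Spherical
two-distance sets and eigenvalues of signed graphs}, arXiv:2006.06633.
\bibitem{LRS} D.~G. Larman, C.~A. Rogers, and J.~J. Seidel, \emph{On two-distance sets
in Euclidean space}, Bull. London Math. Soc. \textbf{9} (1977), 261--267.
\bibitem{Mus} O.~R. Musin, \emph{Spherical two-distance sets}, J. Combin. Theory Ser. A
\textbf{116} (2009), 988--995.
\end{thebibliography}
\end{document}
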